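# Near-ideal relaxations of influence diagrams: the optimal size exponent on sequential junction trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parmentier, Cohen, Leclère, Obozinski and Salmon solve influence diagrams with an integer program built on a rooted junction tree, and tighten its linear relaxation with valid cuts. We ask how large a relaxation must become if this tightening is pushed to the limit. Normalize the total reward to be at most 1 in absolute value. Call a relaxation *ε-ideal* if it overestimates the concave envelope of the expected utility, as a function of the policy, by at most ε. It may depend on all the probabilities and rewards. Let $K$ bound the number of joint states of the separator above each decision.

We prove, without complexity assumptions, that for every $\eta>0$ and all small enough ε, some maintenance problem of size polynomial in $K\log(1/\varepsilon)$ has no ε-ideal linear relaxation with fewer than $\varepsilon^{-(1-\eta)(K-1)/2}$ inequalities. Conversely, when the decisions lie on one branch of the tree and $K$ is fixed, we construct one with $\varepsilon^{-(K-1)/2}$ inequalities, up to a factor polynomial in the instance size and in $\log(1/\varepsilon)$. On such trees the optimal exponent is therefore $(K-1)/2$, half the exponent of a grid of beliefs. For semidefinite relaxations it is at least $(K-1)/8$.

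## 1 Introduction

The relaxation of Parmentier et al. [1] can be strengthened by adding independence cuts, by sharpening the McCormick bounds, or by enlarging the junction tree. This paper studies the trade-off between size and strength that constrains every strengthening, whatever its form. We first fix the setting and explain how strength is measured.

### 1.1 The framework

A *parametrized influence diagram* (PID) consists of an acyclic digraph $G=(V,E)$ with a finite random variable $X_v\in\mathcal X_v$ at each vertex. There are $T\ge1$ *decision* vertices. Every other vertex $v$ comes with its conditional law $p_{v|\mathrm{pa}(v)}$ given its parents, and some of these vertices carry a reward function $r_v$. We normalize the rewards so that $\sum_v\max|r_v|\le1$.

A *policy* $\delta$ gives a conditional law $\delta_{v|\mathrm{pa}(v)}$ to each decision, and its expected utility is
$$U(\delta)=\mathbb E_\delta\Big[\sum_v r_v(X_v)\Big].$$
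A *rule* for a decision $v$ is a map $\mathcal X_{\mathrm{pa}(v)}\to\mathcal X_v$. A deterministic policy chooses one rule per decision, and we view it as a 0/1 vector. We write $\Delta^{\mathrm d}$ for the set of deterministic policies and $R$ for the largest number of rules of a single decision.

Following [1], a *rooted junction tree* (RJT) is a rooted tree of clusters $(C_v)_{v\in V}$. The cluster $C_v\subseteq V$ contains $v$ and its parents, and the clusters containing $v$ form a subtree rooted at $C_v$. The *separator* $\check C_v=C_v\setminus\{v\}$ is then contained in the parent cluster. It is shown in [1] that the marginals $\mu$ of a policy satisfy
$$\mu_{C_v}=\mu_{\check C_v}\,\delta_{v|\mathrm{pa}(v)}\ \text{ at decisions},\qquad \mu_{C_v}=\mu_{\check C_v}\,p_{v|\mathrm{pa}(v)}\ \text{ elsewhere}.\tag{1}$$
Their mixed integer linear program (MILP) linearizes the first family of equations.

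We say that the RJT has *$K$ states* if $|\mathcal X_{\check C_v}|\le K$ for every decision $v$. In that case $R$ is at most the $K$-th power of the largest number of actions. The RJT is *sequential* if the clusters of the decisions lie on one path from the root. Every diagram has a sequential RJT, although this requirement may increase $K$. If each decision is an ancestor of the next, as in the Markov decision processes and the chess game of [1], then every RJT is sequential.

Throughout, $K\ge2$, $d=K-1$, $0<\varepsilon\le1/2$, and $\log$ is in base 2.

**Example 1.** In a *$K$-state maintenance problem*, a machine either works or has one of $d$ faults. Its initial state $s_1$ is a uniformly random fault. An operator who observes nothing takes actions $a_1,\dots,a_T$. The action $a_t$ repairs the fault with a probability that depends on $t$, on the action and on the fault. Otherwise the state does not change. The only reward is 1 if the machine works at the end. This diagram has a sequential RJT with $\check C_{a_t}=\{s_t\}$, which has $K$ states.

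### 1.2 Measuring the strength of a relaxation

A *linear relaxation* of a PID is a polyhedron $\mathcal Q$ in variables $(\delta,u,y)$ whose projection on $(\delta,u)$ contains $(\delta,U(\delta))$ for every $\delta\in\Delta^{\mathrm d}$. Its *size* is its number of inequalities. Its coefficients are arbitrary real numbers and may depend on the whole PID. A *semidefinite relaxation* is defined in the same way by equations and one linear matrix inequality, whose order is the size. All the relaxations of [1] are examples, with $u=\sum_v\langle r_v,\mu_v\rangle$.

For such general relaxations the gap at the root says nothing, since the single cut $u\le\max U$ closes it. The usual benchmark in integer programming is the convex hull [2], and we use its approximate version.

**Definition 1.** A relaxation $\mathcal Q$ is *ε-ideal* if, for every vector of prices $c$,
$$\sup_{(\delta,u,y)\in\mathcal Q}\ u+\langle c,\delta\rangle\ \le\ \varepsilon+\max_{\delta\in\Delta^{\mathrm d}}\big(U(\delta)+\langle c,\delta\rangle\big).\tag{2}$$

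By separation, (2) says that $u$ exceeds the concave envelope of $U$ by at most ε. In particular, at every node of a search tree that fixes entries of $\delta$, the bound is within ε of the best remaining policy.

In Example 1 the decisions have no parents, so the prices are ordinary rewards or costs of the actions. There, (2) simply asks for an additive integrality gap of at most ε whatever the action costs.

### 1.3 Literature

Junction tree programs were applied to partially observed Markov decision processes (POMDPs) in [3] and extended to risk-averse problems in [4]. A different MILP is proposed in [5]. Mauá, de Campos and Zaffalon proved that influence diagrams of bounded treewidth and bounded domains are NP-hard [6], and that they admit a fully polynomial approximation scheme [7].

A classical way to approximate a POMDP is to discretize the simplex of beliefs [8]. A grid of mesh ε has about $\varepsilon^{-(K-1)}$ points. Bienstock and Muñoz [9] use discretization to obtain approximate linear programs for sparse polynomial problems. Their exponent of $1/\varepsilon$ is the treewidth of the constraints plus one, and they rule out a polylogarithmic dependence on $1/\varepsilon$ unless P = NP. Limits on the dependence on treewidth are given in [10].

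The exponent $(K-1)/2$ is familiar from Dudley's theorem on the approximation of a convex body [11]. The approximating pieces in that theorem depend on the body. Here the value function changes with $c$, and a single linear program has to serve for all $c$.

Unconditional lower bounds on linear programs go back to Yannakakis [12]. Superpolynomial bounds for knapsack and subset-sum polytopes appear in [13, 14], and a bound exponential in the number of items appears in [15]. These results leave the constant in the exponent unspecified, whereas that constant is what we need. We are not aware of an earlier result that determines the dependence on ε for influence diagrams or POMDPs, even with two states. The ideas that we borrow are credited where they are used.

### 1.4 Contributions

- For every $\eta>0$ and all small enough ε, we give a $K$-state maintenance problem of size polynomial in $K\log(1/\varepsilon)$ whose ε-ideal linear relaxations all have size at least $\varepsilon^{-(1-\eta)(K-1)/2}$ (Theorem 4).
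- For fixed $K$, we prove a bound with exponent $(K-1)/8$ for semidefinite relaxations, on problems whose size is an arbitrarily small power of $1/\varepsilon$ (Theorem 5).
- For every PID with a sequential $K$-state RJT, we construct an ε-ideal linear relaxation of size $R\,(KT\log(1/\varepsilon))^{O(K)}\,\varepsilon^{-(K-1)/2}$ (Theorem 7). It can be appended to the MILP of [1] without new integer variables.
- Consequently, for every fixed $K\ge2$, the optimal exponent of linear relaxations on sequential RJTs is exactly $(K-1)/2$ (Corollary 8).

### 1.5 Organization of the paper

Section 2 collects facts on matrix factorizations. Section 3 proves the lower bounds, and Section 4 builds the matching linear program. Two technical lemmas are proved in the appendices.

## 2 Tools from the theory of extended formulations

The *nonnegative rank* of a matrix $M$ is the least $S$ such that $M_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb R_+^S$. The *psd rank* is defined in the same way with positive semidefinite matrices of order $S$. The following fact is standard [12, 16].

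**Proposition 1.** *Let $\mathcal Q$ be a linear (respectively semidefinite) relaxation of size $S$. Let $\ell_i$ be affine functions that are nonnegative on $\mathcal Q$, and let $x_j$ be points of $\mathcal Q$. Then the matrix $(\ell_i(x_j))$ has nonnegative (respectively psd) rank at most $S+1$.*

Indeed, by duality each $\ell_i$ agrees on $\mathcal Q$ with a nonnegative constant plus the inner product of the slacks with a multiplier in the same cone. In the semidefinite case, one first restricts to the smallest face of the cone that contains all the slack matrices.

Let $Z=\{0,\dots,q-1\}$. For an array $\omega\in\{0,1\}^{[k]\times Z}$ and a vector $z\in Z^k$, write $\omega_z=(\omega(1,z_1),\dots,\omega(k,z_k))$. To a function $f:\{0,1\}^k\to\mathbb R_+$ we associate the matrix
$$M_q^f(\omega,z)=f(\omega_z).$$

**Lemma 2.** *Let $q\ge k\ge5$ and $f(x)=(\sum_ix_i-1)^2+\frac1{2k}$. The nonnegative rank of $M^f_q$ is at least $\big(q/(576k^3\ln q)\big)^k$.*

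This is an instance of the junta method of Chan, Lee, Raghavendra and Steurer [17]; see also [18, Section 7]. Since we need the exact exponent $k$, Appendix A gives a proof.

Let $\deg_{\rm sos}f$ be the least $D$ such that $f$ is a sum of squares of functions of degree at most $D/2$ on $\{0,1\}^k$.

**Proposition 3** ([18, Theorems 1.8 and 1.12], the second being due to Grigoriev).

1. *For each $f$ there is $C_f>0$ such that, for $q\ge2k$, the psd rank of $M_q^f$ is at least $C_f\,(q/\log q)^{(\deg_{\rm sos}f-2)/4}$.*
2. *For odd $k$, the function $(\sum_ix_i-k/2)^2-1/4$ has sos degree at least $k+1$.*

The first statement is proved in [18] for the submatrix where all rows of $\omega$ are equal and $z$ is increasing.

## 3 Lower bounds

**Theorem 4.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. For all $K\ge2$ and $\varepsilon\le K^{-C}$, there is a $K$-state maintenance problem with $T,R\le(K\log(1/\varepsilon))^C$ whose ε-ideal linear relaxations all have size at least*
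$$\varepsilon^{-(1-\eta)(K-1)/2}.$$

**Theorem 5.** *Fix $K\ge2$ and $\eta\in(0,1)$. For all small enough ε, there is a $K$-state maintenance problem, with $T$ independent of ε and $R\le\varepsilon^{-\eta}$, whose ε-ideal semidefinite relaxations all have size at least $\varepsilon^{-(1-\eta)(K-1)/8}$.*

Taking $\varepsilon=K^{-C}$ in Theorem 4 gives problems on which the MILP of [1] has size polynomial in $K$, while reducing its gap to $K^{-C}$ for all action costs requires $K^{\Omega(K)}$ inequalities.

### 3.1 A hard maintenance problem

Both theorems rest on the next lemma. As in the NP-hardness proof of [6], we place sums in the exponents of probabilities and use strict convexity to test whether they vanish. We check that copies of a variable agree by comparing their average with the original, an idea used for Subset Sum by Abboud, Bringmann, Hermelin and Shabtay [19].

**Lemma 6.** *Let $m\ge1$ and $q\ge2$, suppose that $k=dm\ge2$, and put*
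$$\theta=\frac1{9k^7q^2(kq)^{2m}}.$$
*There is a $K$-state maintenance problem with $T\le k^2$ and $R=q^2$ that has the following property. Let $f$ be a multilinear polynomial of degree at most 2, nonnegative on $\{0,1\}^k$, whose coefficients have absolute values summing to at most 1. If the problem has an ε-ideal linear (respectively semidefinite) relaxation of size $S$, then $M_q^{f+\varepsilon/\theta}$ has nonnegative (respectively psd) rank at most $S+1$.*

*Proof.* For each $i\in[k]$, one decision chooses $z_i\in Z$. For each pair $i<j$, one decision chooses $(z_{ij},z_{ji})\in Z^2$. The $T=k(k+1)/2$ decisions are taken in any order. Call a deterministic policy *consistent* if $z_{ij}=z_i$ for all $i\ne j$.

Identify $[k]$ with $[d]\times\{0,\dots,m-1\}$. For $i\in[k]$ and for each fault $\sigma\in[d]$, set
$$g_i=\sum_{j\ne i}(z_{ij}-z_i),\qquad w_\sigma=\frac1{T(kq)^m}\sum_{\ell=0}^{m-1}(kq)^\ell g_{(\sigma,\ell)}.$$
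Grouping terms by decision gives $w_\sigma=\sum_tw_{\sigma,t}(a_t)$ with $|w_{\sigma,t}|\le1/T$. Let the fault $\sigma$ survive the action $a_t$ with probability $\exp(-1/T-w_{\sigma,t}(a_t))$. Then
$$U(\delta)=1-\frac1{\mathrm ed}\sum_{\sigma=1}^d\mathrm e^{-w_\sigma}.$$

We now choose the prices. Write $f(x)=f_0+\sum_if_ix_i+\sum_{i<j}f_{ij}x_ix_j$, and define
$$\Phi_\omega=f_0+\sum_if_i\,\omega(i,z_i)+\sum_{i<j}f_{ij}\,\omega(i,z_{ij})\,\omega(j,z_{ji}),\qquad \Psi=\sum_i\sum_{j\ne i}(z_{ij}^2-z_i^2).$$
Each term involves at most one decision. So there is a vector $c_\omega$ such that, on $\Delta^{\rm d}$,
$$\langle c_\omega,\delta\rangle=-\frac1{\mathrm ed}\sum_\sigma w_\sigma-\theta(\Phi_\omega+\Psi).$$
With these prices,
$$1-\frac1{\mathrm e}-U(\delta)-\langle c_\omega,\delta\rangle=\frac1{\mathrm ed}\sum_\sigma(\mathrm e^{-w_\sigma}-1+w_\sigma)+\theta(\Phi_\omega+\Psi).\tag{3}$$

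We claim that (3) is nonnegative on $\Delta^{\rm d}$. We use the bounds $\Phi_\omega\ge-1$ and $\Psi\ge1-k^2q^2$, and the inequality $\mathrm e^{-w}-1+w\ge w^2/3$ for $|w|\le1$.

Suppose first that some $g_{(\sigma,\ell)}$ is nonzero. Since $|g_i|<kq$ for all $i$, the integer $\sum_\ell(kq)^\ell g_{(\sigma,\ell)}$ is nonzero, and hence $|w_\sigma|\ge k^{-2}(kq)^{-m}$. The first term on the right of (3) is then at least $1/(9k^5(kq)^{2m})=\theta k^2q^2$. The second is at least $-\theta k^2q^2$.

Suppose next that all the $g_i$ vanish. Then the first term is zero and $\Psi=\sum_i\sum_{j\ne i}(z_{ij}-z_i)^2$. If the policy is not consistent, then $\Psi\ge1$ and $\Phi_\omega+\Psi\ge0$. If it is consistent, (3) equals $\theta f(\omega_z)\ge0$. This proves the claim.

By (2), the affine function $1-1/\mathrm e+\varepsilon-u-\langle c_\omega,\delta\rangle$ is therefore nonnegative on the relaxation. At a point above $(\delta,U(\delta))$, where $\delta$ is the consistent policy given by $z$, it equals $\theta f(\omega_z)+\varepsilon$. Proposition 1 concludes the proof. ∎

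### 3.2 Choice of the parameters

*Proof of Theorem 4.* Choose integers $p\ge5$ and $m_0\ge36$, depending only on $\eta$, such that
$$\frac{p-4}{p+1}\cdot\frac{m_0}{m_0+4}\ge1-\eta,\qquad k\ge1152\,p\ln k\ \text{ for all }k\ge m_0.$$
Let $m$ be the largest integer with $(dm)^{2(p+1)(m+2)}\le1/\varepsilon$. If $C$ is large enough, then $\varepsilon\le K^{-C}$ implies $m\ge m_0$. Take the problem of Lemma 6 with $k=dm$ and $q=k^p$. Since $m\le\log(1/\varepsilon)$, the bounds on $T$ and $R$ hold when $C\ge2p$.

Put $\varepsilon'=\theta/(4k^3)$. Then
$$1/\varepsilon'=36k^{10}q^2(kq)^{2m}\le k^{2(p+1)(m+2)}\le1/\varepsilon,$$
so an ε-ideal relaxation is also $\varepsilon'$-ideal. Let $S$ be its size, and apply Lemma 6 to $f(x)=(\sum_ix_i-1)^2/(2k^2)$. In multilinear form, the absolute values of its coefficients sum to $(k^2+1)/(2k^2)\le1$. The function $f+\varepsilon'/\theta$ is a positive multiple of the function of Lemma 2. Hence
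$$S+1\ge\Big(\frac{k^{p-3}}{576\,p\ln k}\Big)^k\ge(2k^{p-4})^k,\qquad\text{and so}\qquad S\ge k^{(p-4)dm}.$$
The maximality of $m$ and the bound $(1+1/m)^{m+3}\le16\le k$ give
$$1/\varepsilon<(d(m+1))^{2(p+1)(m+3)}\le k^{2(p+1)(m+4)}.$$
Together with the choice of $p$ and $m_0$, the last two displays yield $S\ge\varepsilon^{-(1-\eta)d/2}$. ∎

*Proof of Theorem 5.* Fix a large $m$ and let $k=dm$. Take the function of Proposition 3(2) on $k$ or $k-1$ of the variables, whichever number is odd. Scale it to obtain a function $f$ admissible in Lemma 6. Then $\deg_{\rm sos}f\ge k$.

The sums of squares of a given degree on the cube form a closed cone. So $\deg_{\rm sos}(f+\tau)\ge k$ for some $\tau>0$. Let $q$ be the largest integer with $\tau\theta\ge\varepsilon$, so that $q=\Theta(\varepsilon^{-1/(2m+2)})$. An ε-ideal relaxation is $\tau\theta$-ideal. By Lemma 6 and Proposition 3(1), its size satisfies
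$$S+1\ge C_{f+\tau}\,(q/\log q)^{(k-2)/4}=\varepsilon^{-\frac{dm-2}{8(m+1)}+o(1)}.$$
Moreover $T\le k^2$ and $R=O(\varepsilon^{-1/(m+1)})$. It remains to take $m$ large enough in terms of $\eta$. ∎

**Remark 1.** Solubility does not remove the obstruction. Take $K=2$ and let $a_t$ observe $s_t$. The diagram becomes a Markov decision process, on which the relaxation of [1] is exact at the root. However, $U$ depends only on the actions prescribed in the faulty state, and it is the same function of them as before. Treating the other entries of $\delta$ as auxiliary variables shows that the size bounds of Theorems 4 and 5 still hold.

## 4 A matching linear program

**Theorem 7.** *Every PID with a sequential $K$-state RJT has an ε-ideal linear relaxation of size at most*
$$R\,\big(KT\log(1/\varepsilon)\big)^{O(K)}\,\varepsilon^{-(K-1)/2},$$
*where the implied constant is absolute.*

Together with Theorem 4, this determines the exponent.

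**Corollary 8.** *Fix $K\ge2$. Consider the exponents $\gamma$ for which there is a constant $C$ such that, for all ε, every PID with a sequential $K$-state RJT has an ε-ideal linear relaxation of size at most $C(TR)^C\varepsilon^{-\gamma}$. Their infimum is $(K-1)/2$.*

We use the classical conversion of a dynamic program into a flow problem [20]. Rounding the beliefs to a grid of mesh $h$ would cause errors of order $h$. Instead, we write the value of a policy as the maximum of a concave quadratic function of auxiliary variables. Rounding the maximizer causes errors of order $h^2$, so a mesh of order $\sqrt\varepsilon$ is enough.

This raises two difficulties. The quadratic formula needs dynamics that do not expand the Euclidean norm, which Section 4.1 provides. It also couples pairs of grid points, and listing all pairs would cancel the gain. Section 4.3 avoids that list.

### 4.1 From the junction tree to well-conditioned dynamics

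We write $|\cdot|$ for the Euclidean norm. A *control graph* is a digraph with layers $0,\dots,n$ and a single source in layer 0. Its arcs join consecutive layers and may be parallel, and every node before layer $n$ has an outgoing arc. It comes with a vector $x_0\in\mathbb R^d$. Each arc $e$ carries a $d\times d$ matrix $A_e$, vectors $b_e,\rho_e\in\mathbb R^d$, and a number $\rho^0_e$.

A *run* is a path $e_1,\dots,e_n$ from the source. Its *value* is
$$\sum_{i=1}^n\big(\langle\rho_{e_i},x_{i-1}\rangle+\rho^0_{e_i}\big),\qquad\text{where }x_i=A_{e_i}x_{i-1}+b_{e_i}.$$

**Lemma 9.** *Let $M=2K\sqrt T$, $J=\lceil\log(16K^2T^4/\varepsilon)\rceil$ and $n=TJ$. For every PID with a sequential $K$-state RJT, there are a control graph with at most $nR(KT)^K$ arcs and vectors $\delta^e$ attached to its arcs such that:*

1. *summing the $\delta^e$ along a run is a bijection from the runs to $\Delta^{\rm d}$;*
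2. *the value of the run of $\delta$ is within $\varepsilon/4$ of $U(\delta)$;*
3. *the singular values of each $A_e$ lie in $[1/2,1]$, and $|x_0|,|b_e|,|\rho_e|\le M$.*

The proof uses a weighted variance as a Lyapunov function, as is common for products of stochastic matrices [21]. We round the weights to integers so that they take few values.

*Proof.* **Step 1: a chain.** Number the decisions $a_1,\dots,a_T$ along their branch. Let $\mu_t\in\mathbb R^K$ be the law of the separator of $a_t$, padded with unused states if necessary.

Consider any cluster. If no decision cluster lies on its path from the root, then by (1) its law does not depend on the policy. Otherwise, let $C_{a_t}$ be the last decision cluster on that path. By (1), the law of the cluster is the image of $\mu_t$ under a stochastic matrix that depends only on the rule $\pi_t$ of $a_t$. Hence $\mu_1$ is fixed, and
$$\mu_{t+1}=P_{t,\pi_t}^{\top}\mu_t,\qquad U(\delta)=\text{const}+\sum_{t=1}^T\langle\bar r_{t,\pi_t},\mu_t\rangle,\tag{4}$$
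with row-stochastic matrices $P_{t,\pi}$ and vectors $\bar r_{t,\pi}\in[-1,1]^K$. We take $P_{T,\pi}=I$.

Keep only the first $d$ coordinates $x$ of a law. A pair $(P,\bar r)$ becomes a map $x\mapsto Ax+b$ and a reward $\langle\rho,x\rangle+\rho^0$, where
$$A_{ji}=P_{ij}-P_{Kj},\qquad b_j=P_{Kj},\qquad\rho_i=\bar r_i-\bar r_K,\qquad\rho^0=\bar r_K.$$
Thus $|b|\le1$ and $|\rho|\le2\sqrt K$. We add the constant of (4) to $\rho^0$ at the first stage.

**Step 2: a change of coordinates.** The nodes of the graph are pairs $(t,\xi)$, where $\xi$ is a vector of $K$ positive integers. The source is $(1,\mathbf 1)$. From each node $(t,\xi)$ already reached with $t\le T$, and for each rule $\pi$ of $a_t$, draw an arc to $(t+1,\xi')$ with
$$\xi'=\lfloor P_{t,\pi}^\top\xi\rfloor+\mathbf 1.$$
Its vector $\delta^e$ encodes $\pi$ on the coordinates of $a_t$ and is zero elsewhere. At stage $t$ the entries of $\xi$ sum to at most $Kt$, so there are at most $TR(KT)^K$ arcs.

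Extend each $\alpha\in\mathbb R^d$ by $\alpha_K=0$, and define the symmetric matrix $Q_\xi$ by
$$\alpha^\top Q_\xi\alpha=\min_{\kappa\in\mathbb R}\sum_{i=1}^K\xi_i(\alpha_i-\kappa)^2.$$
Since $\xi\ge\mathbf 1$, this is at least $|\alpha|^2-(\sum_i\alpha_i)^2/K\ge|\alpha|^2/K$. At stages $t\le T$ it is at most $KT|\alpha|^2$.

Along an arc, the vector $P\alpha$ and the extension of $A^\top\alpha$ differ by a constant vector. Moreover, Jensen's inequality gives
$$\sum_i\xi_i\big((P\alpha)_i-\kappa\big)^2\le\sum_j(P^\top\xi)_j(\alpha_j-\kappa)^2\le\sum_j\xi'_j(\alpha_j-\kappa)^2.$$
Hence $AQ_\xi A^\top\preceq Q_{\xi'}$.

Use the coordinates $Q_\xi^{-1/2}x$ at the node $(t,\xi)$. The matrix of an arc becomes $Q_{\xi'}^{-1/2}AQ_\xi^{1/2}$, which has norm at most 1. The new vectors $Q_{\xi'}^{-1/2}b$ and $Q_\xi^{1/2}\rho$, and the new initial vector, have norm at most $M$.

**Step 3: conditioning.** Raise every singular value smaller than $2^{-J}$ to $2^{-J}$. The states at stages $t\le T$ have norm at most $TM$, so each of them moves by at most $2^{-J}T^2M$. The value of a run moves by at most $2^{-J}T^3M^2\le\varepsilon/4$.

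Finally, let $O\Sigma O'$ be the singular value decomposition of the matrix of an arc. Replace this arc by a path of $J$ arcs whose successive matrices are $\Sigma^{1/J}O',\Sigma^{1/J},\dots,\Sigma^{1/J},O\Sigma^{1/J}$. The first of these arcs carries the reward and the vector $\delta^e$, and the last carries the translation. All singular values now lie in $[1/2,1]$. ∎

**Remark 2.** The junction tree is used only to obtain (4). For a POMDP with memoryless policies, (4) holds with $\mu_t$ the law of the hidden state. In that case, Theorem 7 applies with $K$ equal to the number of hidden states.

### 4.2 A variational formula for the value of a run

The reward collected along a path ending in layer $n$ is an affine function $\langle\alpha,x\rangle+\beta$ of its starting state $x$. These are the α-vectors of Smallwood and Sondik [22]. The empty path has the pair $(0,0)$. Prepending an arc $e$ to a path with pair $(\alpha',\beta')$ gives
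$$\alpha=\rho_e+A_e^\top\alpha',\qquad\beta=\rho_e^0+\langle\alpha',b_e\rangle+\beta'.\tag{5}$$

For an arc $e$ from layer $i-1$ to layer $i$, let $H_e=(i+1)I-iA_eA_e^\top$. By Lemma 9(3), and since $i/4\ge(i+1)/8$,
$$I\preceq H_e\preceq\tfrac78(i+1)I.\tag{6}$$
Write $|v|_e^2=v^\top H_e^{-1}v$. For $s,s'\in\mathbb R^d$, define
$$\begin{aligned}
m_e(s)&=A_e(s-i\rho_e)+b_e,\\
g_e(s,s')&=\langle\rho_e,s\rangle+\rho_e^0-\tfrac i2|\rho_e|^2-\tfrac12|s'-m_e(s)|_e^2.
\end{aligned}$$
For each layer $i$, also define
$$\psi_i(\alpha,\beta;s)=\langle\alpha,s\rangle+\beta-\tfrac{i+1}2|\alpha|^2.$$

**Lemma 10.** *If (5) holds, then for all $s,s'$,*
$$\psi_{i-1}(\alpha,\beta;s)=g_e(s,s')+\psi_i(\alpha',\beta';s')+\tfrac12\big|s'-m_e(s)-H_e\alpha'\big|_e^2.\tag{7}$$
*Moreover, for all $\alpha,\beta,s$,*
$$\psi_0(\alpha,\beta;s)-\tfrac12|s-x_0|^2=\langle\alpha,x_0\rangle+\beta-\tfrac12|s-x_0-\alpha|^2.\tag{8}$$

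*Proof.* The last term of (7) equals
$$\tfrac12|s'-m_e(s)|_e^2-\langle\alpha',s'-m_e(s)\rangle+\tfrac12\alpha'^\top H_e\alpha'.$$
After this substitution, both sides of (7) equal
$$\langle\rho_e,s\rangle+\rho_e^0-\tfrac i2|\rho_e|^2+\langle\alpha',m_e(s)\rangle+\beta'-\tfrac i2|A_e^\top\alpha'|^2.$$
Identity (8) follows by expanding its last square. ∎

Consider a run of value $\mathrm{val}$. Let $x_i$ be its states and $(\alpha_i,\beta_i)$ the pair of its part after layer $i$. Put
$$s_i^*=x_i+(i+1)\alpha_i.$$
By (5), we have $s_i^*=m_{e_i}(s^*_{i-1})+H_{e_i}\alpha_i$. Take any points $s_i=s_i^*+\epsilon_i$. Summing (7) along the run and using (8) gives
$$-\tfrac12|s_0-x_0|^2+\sum_{i=1}^ng_{e_i}(s_{i-1},s_i)=\mathrm{val}-\tfrac12|\epsilon_0|^2-\tfrac12\sum_{i=1}^n|\epsilon_i-A_{e_i}\epsilon_{i-1}|_{e_i}^2.\tag{9}$$
So the left side is maximal at $s^*$, where it equals the value of the run, and the loss is quadratic in the rounding errors.

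By Lemma 9(3), $|x_i|\le(n+1)M$ and $|\alpha_i|\le nM$. Therefore
$$|s_i^*|\le W:=(n+1)^2M.\tag{10}$$

### 4.3 A local polytope on digits

We need a substitute for the joint law of two grid points that has about as many variables as the law of a single point.

Let $N=L^\lambda$ with integers $L,\lambda\ge2$. Write $y,z\in\{0,\dots,N-1\}^d$ in base $L$, as $y=\sum_{j<\lambda}L^jy_j$ and $z=\sum_{j<\lambda}L^jz_j$. The *digits* $y_j,z_j$ lie in $\{0,\dots,L-1\}^d$. For $1\le j\le\lambda-1$, consider the clusters of digits
$$\mathsf B_j=\{y_{j-1},\dots,y_{\lambda-1}\}\cup\{z_0,\dots,z_j\},\qquad\mathsf C_j=\{y_0,\dots,y_{\lambda-1}\}\cup\{z_{j-1},z_j\}.$$
The clusters $\mathsf B_j$ exchange digits of $y$ for digits of $z$ one at a time, as in the fast Fourier transform [23].

Let $\mathcal L$ be the cone of families $\tau$ of nonnegative measures, one per cluster, such that any two have the same marginal on their common digits. Each cluster has $\lambda+2$ digits. Hence $\mathcal L$ is described by equations and at most $2\lambda L^{2d}N^d$ nonnegativity constraints.

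Call a function $F(y,z)$ *local* if it is a sum of functions that each depend on one cluster. Let $\tau[F]$ be the sum of their integrals. This number does not depend on the decomposition. To see this, fix for each digit a basis of functions containing the constant 1, and expand $F$ in the product basis. By consistency, a basis function has the same integral in all the clusters that contain its variables.

Functions of $y$ alone and functions of $z$ alone are local. So is every bilinear function $\langle By,z\rangle=\sum_jL^j\langle By,z_j\rangle$. The clusters are not arranged in a junction tree, so we cannot treat $\tau$ as a joint law. It nevertheless respects the inequalities that we need.

**Lemma 11.** *Let $0<\gamma\le1$ and $L\ge256d/\gamma$. Let $B$ be a matrix of norm at most 1, and let $f:\mathbb R^d\to\mathbb R$ be $\gamma$-strongly convex with a 1-Lipschitz gradient. Suppose that, for some function $\varphi$,*
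$$F(y,z)=\varphi(y)+f(z)-\langle By,z\rangle$$
*is nonnegative on $\mathbb R^d\times\mathbb R^d$. Then $\tau[F]\ge0$ for every $\tau\in\mathcal L$.*

The proof is in Appendix B. The hypotheses are preserved when $F$ is replaced by $h^{-2}F(o+hy,o+hz)$. So the lemma also holds on any grid $o+h\{0,\dots,N-1\}^d$.

### 4.4 The linear program

Take the control graph of Lemma 9, and set
$$\gamma=\frac1{7(n+1)},\qquad L=\frac{256d}\gamma,\qquad h=\sqrt{\frac{\varepsilon}{4d(n+1)}}.$$
Let $\lambda\ge2$ be the smallest integer such that $N=L^\lambda$ satisfies $(N-1)h\ge2W$. We work on the grid $\Gamma=-W\mathbf 1+h\{0,\dots,N-1\}^d$.

Each arc $e$ receives variables $\tau^e$, which describe a pair $(s,s')\in\Gamma^2$. Let $\mathcal A_0$ be the set of arcs leaving the source. The relaxation is
$$\begin{aligned}
&\tau^e\in\mathcal L&&\text{for every arc }e,\\
&\sum_{e\in\mathcal A_0}\tau^e[1]=1,\\
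&\sum_{e\text{ into }v}\tau^e[\mathbb 1_{s'=x}]=\sum_{e\text{ out of }v}\tau^e[\mathbb 1_{s=x}]&&\text{for }x\in\Gamma\text{ and }v\text{ in layers }1,\dots,n-1,\\
&\delta=\sum_e\tau^e[1]\,\delta^e,\\
&u\le\tfrac34\varepsilon+\sum_e\tau^e[g_e]-\tfrac12\sum_{e\in\mathcal A_0}\tau^e\big[|s-x_0|^2\big].
\end{aligned}\tag{11}$$
Each $g_e$ is quadratic, hence local, so all these constraints are linear.

*Proof of Theorem 7.* **The system is a relaxation.** Let $\delta\in\Delta^{\rm d}$ have the run $e_1,\dots,e_n$. By (10), there are points $s_i\in\Gamma$ with $|s_i-s_i^*|\le h\sqrt d$. Let $\tau^{e_i}$ consist of the marginals of the unit mass at $(s_{i-1},s_i)$, and let $\tau^e=0$ on the other arcs. The first four constraints of (11) hold.

By (6), (9) and Lemma 9(2), the right side of the last constraint is at least
$$\tfrac34\varepsilon+\big(U(\delta)-\tfrac14\varepsilon\big)-2(n+1)dh^2=U(\delta).$$
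So $u=U(\delta)$ is feasible.

**It is ε-ideal.** Fix $c$, and let $\mathrm{OPT}$ be the maximum on the right of (2). Add $\langle c,\delta^e\rangle$ to $\rho^0_e$ on every arc. This replaces $g_e$ by $g_e^c=g_e+\langle c,\delta^e\rangle$, and every run now has value at most $\mathrm{OPT}+\varepsilon/4$.

For a node $v$ in layer $i$, let $\mathcal K_v$ be the convex hull of the pairs $(\alpha,\beta)$ of the paths from $v$ to layer $n$. Define
$$\Pi_v(s)=\max_{(\alpha,\beta)\in\mathcal K_v}\psi_i(\alpha,\beta;s).$$
This is a Moreau envelope [24] of the value function at $v$. It is convex, and it vanishes on layer $n$. The function
$$\frac{|s|^2}{2(i+1)}-\Pi_v(s)=\min_{(\alpha,\beta)\in\mathcal K_v}\Big(\frac{|s-(i+1)\alpha|^2}{2(i+1)}-\beta\Big)\tag{12}$$
is also convex, as a partial minimum of a jointly convex function over a convex set.

Let $e$ be an arc from $v$ to a node $v'$ of layer $i$. The affine map (5) sends $\mathcal K_{v'}$ into $\mathcal K_v$. So (7) gives
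$$F_e(s,s'):=\Pi_v(s)-g_e^c(s,s')-\Pi_{v'}(s')\ge0\qquad\text{on }\mathbb R^d\times\mathbb R^d.$$
This function has the form required in Lemma 11, with $B=H_e^{-1}A_e$ and
$$f(s')=\tfrac12|s'|_e^2-\Pi_{v'}(s')+(\text{a linear function of }s').$$

We check the hypotheses. By (6), $\frac8{7(i+1)}I\preceq H_e^{-1}\preceq I$, so $B$ has norm at most 1. The lower bound on $H_e^{-1}$ and the convexity of (12) show that $f$ is $\gamma$-strongly convex. The upper bound and the convexity of $\Pi_{v'}$ show that $\frac12|\cdot|^2-f$ is convex. Hence $f$ is differentiable with a 1-Lipschitz gradient.

Lemma 11 now gives $\tau^e[F_e]\ge0$ for every solution of (11). Sum these inequalities over all arcs. The third constraint of (11) cancels the functions $\Pi_v$ of the inner nodes, and we obtain
$$\sum_e\tau^e[g_e]+\langle c,\delta\rangle\le\sum_{e\in\mathcal A_0}\tau^e[\Pi_{\rm source}(s)].$$
By (8), $\Pi_{\rm source}(s)-\frac12|s-x_0|^2\le\mathrm{OPT}+\varepsilon/4$ for all $s$. The second and last constraints of (11) then yield $u+\langle c,\delta\rangle\le\mathrm{OPT}+\varepsilon$.

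**Its size.** There are at most $1+nR(KT)^K\cdot2\lambda L^{2d}N^d$ inequalities. The numbers $n$, $L$, $\lambda$ and $W$ are bounded by a fixed polynomial in $KT\log(1/\varepsilon)$. The number $N\le L^2(2W/h+1)$ is bounded by such a polynomial times $\varepsilon^{-1/2}$. Since $d=K-1$, the stated bound follows. ∎

**Remark 3.** Appending (11) to the MILP of [1], with $u=\sum_v\langle r_v,\mu_v\rangle$, removes no integer solution. The MILP therefore remains exact and keeps the same integer variables, and its linear relaxation becomes ε-ideal.

## Conclusion

On sequential junction trees with a fixed number $K$ of states, bringing the program of [1] within ε of the concave envelope costs a power of $1/\varepsilon$ whose optimal exponent is $(K-1)/2$. No choice of linear cuts, bounds, junction tree or auxiliary continuous variables lowers this exponent. The result concerns the number of inequalities, and we make no claim about the practical speed of (11).

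Three questions remain open.

- The upper bound is proved only when the decisions lie on one branch. We do not know the exponent for general RJTs.
- The constraints of (11) use the rewards. Relaxations that must serve for all rewards are subject to Theorem 4, but we have no matching construction for them.
- For semidefinite relaxations on sequential RJTs, our results only place the exponent between $(K-1)/8$ and $(K-1)/2$.

## Appendix A. Proof of Lemma 2

Put $D=576k^3\ln q$. Suppose, for a contradiction, that
$$f(\omega_z)=\sum_{l=1}^Sa_l(\omega)\,b_l(z)$$
with nonnegative factors and $S<(q/D)^k$.

Let the entries of $\omega$ be independent Bernoulli variables of mean $1/k$. Discard zero terms and rescale so that $\mathbb Ea_l=1$. For every $z$,
$$\sum_lb_l(z)=\mathbb Ef(\omega_z)=1-\frac1k+\frac1{2k}\le1.\tag{13}$$

Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors, and consider the linear functional
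$$\Lambda_z(a)=\sum_{i=1}^k\mathbb E[a\mid\omega_z=\mathbf e_i]-\mathbb E[a\mid\omega_z=0].$$
The conditioning events are disjoint, and each has probability at least $1/(3k)$. Hence
$$|\Lambda_z(a)|\le3k\,\mathbb E|a|.\tag{14}$$
Applying $\Lambda_z$ to the factorization gives, for every $z$,
$$\sum_lb_l(z)\Lambda_z(a_l)=\sum_if(\mathbf e_i)-f(0)=-\frac12-\frac1{2k}.\tag{15}$$
We find a $z$ for which the left side is at least $-1/2$.

Call $l$ *heavy* if $\max a_l>12k^3S$, and *light* otherwise. Since $f\le k^2$, a heavy index has $b_l(z)\le1/(12kS)$ for all $z$. By (14), the heavy indices contribute at least $-1/4$ to (15).

Now let $l$ be light, and write $a=a_l$. For a set $I$ of positions of the array, let $a_I$ be the conditional expectation of $a$ given the entries in $I$, and put $\mathrm{Ent}(I)=\mathbb E[a_I\ln a_I]$. Since $q\ge k\ge5$,
$$0\le\mathrm{Ent}(I)\le\ln(12k^3S)\le2k\ln q.$$

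Write $I(z)=\{(i,z_i):i\in[k]\}$. Start from $I=\emptyset$. As long as some $z$ satisfies
$$\mathrm{Ent}(I\cup I(z))-\mathrm{Ent}(I)>\frac1{288k^2},$$
add $I(z)$ to $I$. This process stops after at most $D$ steps. Its final set $I_l$ has at most $D$ positions in each row, so at most $D^k$ vectors $z$ satisfy $I(z)\subseteq I_l$.

The difference $\mathrm{Ent}(I_l\cup I(z))-\mathrm{Ent}(I_l)$ is the relative entropy between the densities $a_{I_l\cup I(z)}$ and $a_{I_l}$. Pinsker's inequality therefore gives, for every $z$,
$$\mathbb E\big|a_{I_l\cup I(z)}-a_{I_l}\big|\le\frac1{12k}.\tag{16}$$

Since $SD^k<q^k$, there is a $z$ such that $I(z)\not\subseteq I_l$ for every light $l$. Fix this $z$ and a light index $l$. By independence, the nonnegative function $x\mapsto\mathbb E[a_{I_l}\mid\omega_z=x]$ does not depend on some coordinate $x_i$. It takes the same value at $0$ and at $\mathbf e_i$, so $\Lambda_z(a_{I_l})\ge0$. By (14) and (16),
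$$\Lambda_z(a_l)=\Lambda_z(a_{I_l\cup I(z)})\ge-\tfrac14.$$
By (13), the light indices thus contribute at least $-1/4$ to (15). The total is at least $-1/2$, which is a contradiction. ∎

## Appendix B. Proof of Lemma 11

We split $F$ into nonnegative functions of the clusters $\mathsf B_j$ and a nonnegative remainder, which is a sum of functions of the clusters $\mathsf C_j$.

Let $\zeta(y)$ be the minimizer of $f(z)-\langle By,z\rangle$ over $z\in\mathbb R^d$. By strong convexity, $\zeta$ is $(1/\gamma)$-Lipschitz. For a pair $(y,z)$ of grid points, write $\ell=\|z-\zeta(y)\|_\infty$. Since $F(y,\zeta(y))\ge0$,
$$F(y,z)\ge\tfrac\gamma2\ell^2.\tag{17}$$

**Step 1: moving $z$ towards $\zeta(y)$, one scale at a time.** Write $z^{[j]}=\sum_{i\ge j}L^iz_i$, and define $y^{[j]}$ likewise. For $1\le j\le\lambda-1$, let $o_j$ be the unique vector of $L^j\mathbb Z^d$ such that
$$z^{[j-1]}+o_j-\zeta(y^{[j-1]})\in[-L^j/2,\,L^j/2)^d.$$
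Let $o_\lambda=0$, and put $p_j=z^{[j-1]}+o_j$ for $1\le j\le\lambda$.

The vector $p_j$ depends only on $z_{j-1}$ and on $y_{j-1},\dots,y_{\lambda-1}$. For $j<\lambda$, this holds because $z^{[j-1]}\equiv L^{j-1}z_{j-1}$ modulo $L^j$. For $j=\lambda$, it holds because $p_\lambda=L^{\lambda-1}z_{\lambda-1}$.

In the norm $\|\cdot\|_\infty$, the vectors $z^{[j-1]}-\zeta(y^{[j-1]})$ and $z-\zeta(y)$ differ by at most $L^{j-1}(1+\sqrt d/\gamma)\le L^j/4$. If $L^j>4\ell$, it follows that $o_j=0$. Otherwise, $\|o_j\|_\infty\le L^j/2+L^j/4+\ell\le4\ell$. In summary,
$$\|o_j\|_\infty\le4\ell\ \text{ for all }j,\qquad o_j=0\ \text{ if }L^j>4\ell.\tag{18}$$

**Step 2: telescoping.** For $1\le j\le\lambda-1$, put $D_j=f(z+o_{j+1})-f(z+o_j)$. Then
$$f(z)=f(p_1)+\sum_{j=1}^{\lambda-1}D_j.$$
Let $t_j=z-z^{[j-1]}$ and $p'_j=p_{j+1}+L^{j-1}z_{j-1}$. We have
$$D_j=f(p'_j+t_j)-f(p_j+t_j),\qquad p'_j-p_j=o_{j+1}-o_j.$$
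The vectors $p_j$ and $p'_j$ depend only on the digits in $\mathsf B_j\cap\mathsf C_j$. The vector $t_j$ depends only on $z_0,\dots,z_{j-2}$. So $D_j$ is a function of $\mathsf B_j$.

Define two functions of $\mathsf B_j\cap\mathsf C_j$ by
$$E_j=dL^{j-1}\|p'_j-p_j\|_\infty,\qquad G_j=f(p'_j)-f(p_j)-E_j.$$
Since $\nabla f$ is 1-Lipschitz and $\|t_j\|_\infty<L^{j-1}$,
$$\big|D_j-f(p'_j)+f(p_j)\big|\le|p'_j-p_j|\,|t_j|\le E_j.$$
Therefore
$$0\le D_j-G_j\le2E_j.\tag{19}$$

**Step 3: the remainder is nonnegative.** By (18), $E_j=0$ when $L^j>4\ell$, and $E_j\le8d\ell L^{j-1}$ otherwise. Summing a geometric series and using (17),
$$2\sum_jE_j\le16d\ell\sum_{j:\,L^j\le4\ell}L^{j-1}\le\frac{128\,d\,\ell^2}L\le\frac\gamma2\ell^2\le F(y,z).$$
By (19), the function
$$\widehat F=F-\sum_j(D_j-G_j)=\varphi(y)+f(p_1)+\sum_{j=1}^{\lambda-1}G_j-\sum_{j=0}^{\lambda-1}L^j\langle By,z_j\rangle$$
is thus nonnegative at every pair of grid points.

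**Step 4: integration.** Each term in the last expression for $\widehat F$ depends on a single cluster $\mathsf C_j$. The path $\mathsf C_1,\dots,\mathsf C_{\lambda-1}$ has the running intersection property. Hence the measures that $\tau$ assigns to these clusters are the marginals of one nonnegative measure on pairs of grid points [25, Proposition 2.1]. It follows that $\tau[\widehat F]\ge0$.

Each $D_j-G_j$ is a nonnegative function of the single cluster $\mathsf B_j$, so $\tau[D_j-G_j]\ge0$. Adding these inequalities gives $\tau[F]\ge0$. ∎
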